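# Free deconvolution of large covariance matrices: loss of positivity and ghost eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free deconvolution turns a sample covariance spectrum into estimates of all the population moments. A Cholesky factorization of their Hankel matrix then produces a measure, but this factorization fails at some order $N_n$. For Gaussian data and a population with a density, we show that $N_n\sim\log n/(2\gamma)$, where $\gamma$ is the maximum of a Green function on an explicit planar domain.

When the population fills an interval and this maximum is attained at a real point, as for autoregressive covariances, we find the asymptotic law of $N_n$. It satisfies $2\gamma N_n=\log n+(J-\frac14)\log\log n+O_{\mathbb P}(1)$, where $J$ is a random integer with a universal law. Just before failing, the estimator has exactly $J$ spurious atoms, all located at the Baik–Ben Arous–Péché threshold.

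## 1. Introduction

**From deconvolved moments to a spectrum:** Let $\mathbb X=\Sigma^{1/2}\mathbb Y$ be a $p\times n$ data matrix and put $c_n=p/n$. Write $\mu_n$ and $\nu_n$ for the spectral measures of $W=\frac1n\mathbb X\mathbb X^*$ and $\Sigma$. We use the transforms
$$G_\mu(z)=\int\frac{\mu(dt)}{z-t},\qquad M_\mu(z)=zG_\mu(z)-1,\qquad S_\mu(m)=\frac{1+m}{m\,M_\mu^{\langle-1\rangle}(m)}.$$

Chhaibi, Gamboa, Kammoun and Velasco [CGKV] estimate $\nu_n$ by dividing out the Marchenko–Pastur law:
$$T_n(m)=S_{\mu_n}(m)/S_{MP_{c_n}}(m)=(1+c_nm)S_{\mu_n}(m).$$
Inverting $m\mapsto(1+m)/(mT_n(m))$ gives a series $\widehat M(u)=\sum_{k\ge1}\widehat m_ku^{-k}$ of estimated moments. Their Appendix B converts moments into a measure. One factorizes the Hankel matrix, reads off a Jacobi matrix and diagonalizes it.

This last stage requires positivity. However, $T_n$ is not the $S$-transform of a population: $\mu_n$ is atomic, while a free convolution with $MP_{c_n}$ has no atom away from $0$. Let $\widehat L$ be the linear form on polynomials with $\widehat L(1)=1$ and $\widehat L(u^k)=\widehat m_k$, and set
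$$N_n:=\min\{\deg P\ :\ P\in\mathbb R[u]\setminus\{0\},\ \widehat L(P^2)\le0\}.$$
This is the size of the largest positive definite Hankel matrix. Its Cholesky factor yields the Gauss quadrature rule of $\widehat L$ with $N_n-1$ nodes. We call this probability measure $\widehat\nu_n$.

**The assumptions:** We work in the Gaussian model.

**Assumption 1.1.** The entries of $\mathbb Y$ are independent real standard Gaussians. There are a probability measure $\nu$ with compact support $K\subset(0,\infty)$, a positive ratio $c\neq1$ and $\delta>0$ such that $\operatorname{Spec}\Sigma\subset K$ and
$$|c_n-c|+W_1(\nu_n,\nu)=O(n^{-\delta}),$$
where $W_1$ is the Wasserstein distance.

**Question 1.2.** How large is $N_n$, and what does $\widehat\nu_n$ look like?

### 1.1. Reformulation through a planar domain

Define
$$z(u)=u\big(1+cM_\nu(u)\big),\qquad V(u)=c\int\frac{t^2\,\nu(dt)}{|u-t|^2},\qquad D=\{u\in\mathbb C: V(u)>1\}.$$
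The map $z$ sends the exterior of $D$ conformally onto the complement of the limiting nonzero sample spectrum $z(\partial D)$. See [SC], and [Bi] for the additive analogue. The real points of $\partial D$ are the Baik–Ben Arous–Péché (BBP) thresholds, beyond which a population spike creates a sample outlier [BBP, BY].

**Assumption 1.3.** We have $K\subset D$, and $z''\ne0$ at the real points of $\partial D$.

The first condition holds when $K$ is finite. It also holds when $K$ is a finite union of intervals on which $\nu$ has a density bounded below. The second condition excludes cusps in the sample spectrum and is automatic when $K$ is an interval. Both assumptions are in force throughout.

We shall see that the noise in $\widehat L(P^2)$ is governed by the size of $P$ on $D$, whereas the signal $\nu(P^2)$ only sees $K$. Question 1.2 thus concerns the growth of polynomials between these two sets.

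### 1.2. Literature review

Moment estimators of a fixed order are well understood [RMSE, BCY, LY] and rest on the central limit theorem of [BS]. Kong and Valiant [KV] avoid the positivity problem by fitting a measure to the estimated moments, as Wu and Yang [WY] do for Gaussian mixtures. Deitmar [De] studies the domain on which the Marchenko–Pastur equation can be inverted. To our knowledge, the order at which positivity fails has not been determined.

The closest work concerns noisy Padé approximation. Spurious poles created by noise are known as Froissart doublets; see [GP]. Costin, Dunne and Meynig [CDM] add independent noise to Taylor coefficients and relate the breakdown order to the logarithm of the noise level through a conformal map. Theorem 2.1 is a law of this kind for the correlated noise of free deconvolution. We know of no counterpart to Theorems 2.3 and 2.4.

We borrow three techniques.

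- Widom and Wilf [WW] combined Szegő asymptotics with Laplace's method to study small eigenvalues of Hankel matrices.
- Blaschke factors describe the zeros attracted by a perturbation outside the support, as in Gonchar [Go].
- Gaussian integration by parts is a standard route to global and mesoscopic central limit theorems [LP, LSX].

### 1.3. Structure of the paper

Section 2 states the results, which are of two kinds.

- Computational: the order $N_n$ and its asymptotic law.
- Statistical: the spurious atoms of $\widehat\nu_n$ and their effect on linear statistics.

Section 3 describes the noise in $\widehat L$ up to degree $O(\log n)$. Section 4 proves the main results. Two appendices collect facts about $D$ and $J$.

## 2. Main results

### 2.1. Computational aspects

When $K$ is a finite union of nondegenerate intervals, let $g$ be its Green function with pole at infinity, and put
$$\gamma:=\max_{\overline D}g>0.$$

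**Theorem 2.1.**

1. If $K$ is a finite union of nondegenerate intervals and $d\nu/dt>0$ almost everywhere on $K$, then $N_n/\log n\to1/(2\gamma)$ in probability.
2. If $K$ is finite, then $(N_n)$ is tight.

For finer results, take $K=[t_0-t_1,t_0+t_1]$. Then $g=\log|\Phi|$, where $\Phi$ is defined by $u=t_0+\frac{t_1}2(\Phi+\Phi^{-1})$ and $|\Phi|>1$.

**Assumption 2.2.** The support $K$ is an interval, and Szegő's condition
$$\int_0^\pi\log\frac{d\nu}{dt}(t_0+t_1\cos\theta)\,d\theta>-\infty$$
holds. The maximum $\gamma$ is attained only at a point $u_*$ and its conjugate. It is nondegenerate: along $\partial D$, with $\theta=\arg(\Phi/\Phi(u_*))$,
$$g=\gamma-\tfrac\kappa2\theta^2+O(|\theta|^3),\qquad\kappa>0.$$

Let $Q_k$ be the orthonormal polynomials of $\nu$. By Szegő's theorem [Si, §3.7], $Q_k/\Phi^k$ converges locally uniformly on $(\mathbb C\cup\{\infty\})\setminus K$ to a holomorphic function $\Theta$ without zeros.

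The limit object is built from the centered Gaussian process $Z$ with covariance $e^{-(t-t')^2/2}$. Set
$$Z_l=Z^{(l)}(0),\qquad H_j=(Z_{a+b})_{0\le a,b<j},\qquad d_j=\frac{\det H_{j+1}}{\det H_j},$$
with $\det H_0=1$, and define
$$J=\min\{j\ge0:d_j\le0\}.$$
In words, $J$ counts the successful Cholesky steps when the derivatives of $Z$ are treated as moments. It is almost surely finite, it takes every value with positive probability, and $\mathbb P(J=0)=\frac12$ (Appendix B).

**Theorem 2.3.** Let Assumption 2.2 hold and put $\tau=\gamma^{-1}\log n$.

1. If $u_*\notin\mathbb R$, then $2\gamma N_n=\log n-\frac14\log\log n+O_{\mathbb P}(1)$.
2. If $u_*\in\mathbb R$, then the total variation distance between the laws of $N_n$ and $\lceil k_n(J,d_J)\rceil$ tends to $0$, where
$$k_n(j,d)=\frac1{2\gamma}\log\left[\frac{p\,(1-e^{-2\gamma})}{\Theta(u_*)^2\,|d|}\Big(\frac{\pi\kappa}{\tau}\Big)^{1/4}\big(8\kappa\tau\sinh^2\gamma\big)^j\right].$$
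In particular,
$$\frac{2\gamma N_n-\log n}{\log\log n}\longrightarrow J-\frac14\quad\text{in law}.$$

*Strategy of proof.*

- The noise is asymptotically Gaussian, with the Dirichlet form of $D$ as covariance (Proposition 3.3).
- Near the critical degree it concentrates at $u_*$. If $u_*$ is real, it becomes the Hankel form of $Z$ (Lemma 4.1).
- The pivots $d_0,d_1,\dots$ act at scales separated by factors of order $\log n$. The first negative one ends the factorization (Section 4.2).

### 2.2. Statistical aspects

Each positive pivot leaves an atom in the estimator. Fix $\gamma_0\in(0,\gamma)$, and call *ghosts* the atoms of $\widehat\nu_n$ at which $g>\gamma_0$. They lie outside a fixed neighborhood of the population spectrum. Let $\widehat J_n$ be their number, $\widehat x_i$ their positions and $\widehat w_i$ their masses.

Let $\zeta_1<\dots<\zeta_J$ be the zeros of the orthogonal polynomial of degree $J$ for the moments $(Z_l)$.

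**Theorem 2.4.** Let Assumption 2.2 hold with $u_*\in\mathbb R$. Put $\widehat\zeta_i=\sqrt{2\kappa\tau}\,g'(u_*)(\widehat x_i-u_*)$, labelled in increasing order. Then
$$(\widehat J_n;\widehat\zeta_1,\dots,\widehat\zeta_{\widehat J_n})\longrightarrow(J;\zeta_1,\dots,\zeta_J)\quad\text{in law}.$$
Moreover,
$$2\gamma N_n=\log n+\big(\widehat J_n-\tfrac14\big)\log\log n+O_{\mathbb P}(1),\qquad \log(n\widehat w_i)=-\big(\widehat\zeta_i+o_{\mathbb P}(1)\big)\sqrt{\frac\tau{2\kappa}}.$$

Question 1.3 of [CGKV] asks for an estimator whose smooth linear statistics converge at speed $1/n$. For $\widehat\nu_n$, the answer depends on analyticity.

**Corollary 2.5.** In the setting of Theorem 2.4, we have $\widehat\nu_n(f)-\nu_n(f)=O_{\mathbb P}(1/n)$ for every $f$ holomorphic near the filled ellipse $\{g\le\gamma\}$. This bound fails for some $f\in C_c^\infty(\mathbb R)$.

### 2.3. Two scenarios

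We use elliptic coordinates $u=t_0+t_1\cosh(g+i\theta)$.

**Autoregressive covariance:** Let $\Sigma_{ij}=\rho^{|i-j|}$ with $0<\rho<1$. Scenario 3 of [CGKV] is the case $\rho=0.3$. Here
$$t_0=\frac{1+\rho^2}{1-\rho^2},\qquad t_1=\frac{2\rho}{1-\rho^2},\qquad M_\nu(u)=\big((u-t_0)^2-t_1^2\big)^{-1/2}.$$
From $V=1-\Im z/\Im u$ we get
$$V=\frac{c\,(t_0\cosh g+t_1\cos\theta)}{t_1^2\sinh g\,(\cosh^2g-\cos^2\theta)}.$$
On each ellipse, $V$ has a unique and nondegenerate maximum at $\theta=0$. So for every $\rho$ and every $c\ne1$, the point $u_*$ is the upper BBP threshold, and $\gamma$ solves
$$t_1^2\sinh^3\gamma=c\,(t_0\cosh\gamma+t_1).$$
For $\rho=0.3$ and $c=0.2$ one finds $\gamma\approx0.90$. Each further atom then costs about six times more samples. Ghosts appear near $2.14$, while the population spectrum ends at $1.86$.

**A non-real maximum:** Let $t^2\nu(dt)$ be proportional to $(\frac54-x^2)\sqrt{1-x^2}\,dt$, where $x=(t-t_0)/t_1$. Then
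$$V\propto\frac{e^{-g}-\frac14e^{-3g}(4\cos^2\theta-1)}{\sinh g}.$$
The maximum is at $\theta=\pm\pi/2$, so Theorem 2.3(1) applies.

### 2.4. Further comments

**Universality:** Neither $J$ nor the $\zeta_i$ depend on $\nu$ or $c$. Whenever Theorem 2.4 applies, the estimator reports a false spike with probability tending to $\frac12$. Stopping at a fixed fraction of $N_n$ removes the ghosts (Remark 4.2).

**Scope:** We do not treat non-Gaussian data. At second order we also leave aside degenerate maxima and supports with several intervals. Several error terms in the proofs are negative powers of $\log n$, so the limits may be approached slowly.

## 3. The noise in the deconvolved moments

By rotation invariance, we take $\Sigma=\operatorname{diag}(\sigma_i)$. Put
$$\Lambda(u,v)=\frac{z(u)-z(v)}{u-v}=1-c\int\frac{t^2\,\nu(dt)}{(u-t)(v-t)},\qquad\Xi(u,v)=\frac{\partial_u\Lambda(u,v)}{\Lambda(u,v)}.$$
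A subscript $n$ on $z,V,D,\Lambda,\Xi$ means that $(c,\nu)$ is replaced by $(c_n,\nu_n)$. The geometric facts we need are in Lemma A.1, which also fixes a small $r>0$.

We use a positively oriented contour, a collar and a band:
$$\Gamma_n=\Big\{V=1-\tfrac1{\log n}\Big\},\quad A_n=\Big\{1-\tfrac1{\log n}\le V\le1+r\Big\},\quad B_n=\Big\{\tfrac12\le(1-V)\log n\le2\Big\}.$$
Write $\|f\|_n=\sup_{A_n}|f|$. Since $\partial D$ is smooth, the Bernstein–Walsh inequality [Ra, §5.5] gives
$$\sup_{A_n\cup B_n}|P|\le C\|P\|_{\overline D}\qquad\text{if }\deg P=O(\log n).\tag{3.1}$$

Let $\underline G_n$ be the Stieltjes transform of the spectral measure of $\frac1n\mathbb X^*\mathbb X$, so that $z\underline G_n(z)=1+c_nM_{\mu_n}(z)$. Define
$$R_u=(z_n(u)-W)^{-1},\qquad\Delta(u)=n\Big(\underline G_n(z_n(u))-\frac1u\Big).$$

**Theorem 3.1** (consequence of Knowles–Yin [KY]). Fix $\varepsilon\in(0,\frac1{20}]$. There is an event $\mathcal E_n$, whose complement has probability $O(n^{-A})$ for every $A$, on which the following hold. The nonzero eigenvalues of $W$ lie within $n^{-1/2}$ of $z_n(\partial D_n)$, and for all $u\in B_n$,
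$$|\Delta(u)|\le n^\varepsilon,\qquad\max_i\Big|z_n(u)(R_u)_{ii}-\frac u{u-\sigma_i}\Big|\le n^{-1/4}.\tag{3.2}$$

*Pointers to proof.* The results of [KY, §3] require regular edges and bulk. This means that the edges stay away from $0$ and from each other, that the corresponding critical points of $z_n$ stay away from the $\sigma_i$, and that the density is bounded below inside the bulk. These properties follow from $c\ne1$ and Lemma A.1(4), since the density at $z_n(v)$, for $v\in\partial D_n$, is proportional to $|\Im(1/v)|$.

The rigidity theorem of [KY] places the $i$-th eigenvalue from the nearest edge within $n^{-2/3+o(1)}i^{-1/3}$ of its classical location. By Lemma A.1(2), $z_n(u)$ is at distance at least $1/(C\log^2n)$ from $z_n(\partial D_n)$ whenever $V(u)\le1-\frac1{2\log n}$. This gives the first two claims.

The anisotropic local law of [KY] bounds the last error in (3.2) by $n^{o(1)}(n|\Im z_n(u)|)^{-1/2}$. We apply it for $|\Im z_n(u)|\ge n^{-1/3}$. We reach the real axis by continuity, the Lipschitz constants being powers of $\log n$. ∎

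A *test function* is a function $f$ holomorphic near $A_n$ with $f(\bar u)=\overline{f(u)}$. Let $\Gamma_n'$ be the part of $\Gamma_n$ where $|\Im u|\ge n^{-2}$. On it, $\|R_u\|\le n^3$ deterministically. Set
$$\xi_n(f)=\frac1{2\pi i}\int_{\Gamma_n'}f(u)\Delta(u)z_n'(u)\,du,\qquad\mathcal D(f_1,f_2)=\frac1{\pi i}\oint_{\partial D}\overline{f_1}\,df_2.$$
Both quantities are real. We write $\mathcal D(f)=\mathcal D(f,f)$. For a polynomial, this equals $\frac2\pi\int_D|f'|^2$.

**Lemma 3.2.** On $\mathcal E_n$, uniformly over real polynomials of degree $O(\log n)$,
$$\widehat L(P)=\nu_n(P)+\frac1p\,\xi_n(P)+O\big(n^{-3/2}\|P\|_{\overline D}\big).$$

*Proof.* Write $z=z_n(u)$ and $\widehat u=1/\underline G_n(z)$. The definition of $T_n$ says that $\widehat M(\widehat u)=M_{\mu_n}(z)$ near infinity. Integrating over a large circle in $u$, we obtain
$$\widehat L(P)=\frac1{2\pi i}\oint P(\widehat u)\,\frac{1+M_{\mu_n}(z)}{\widehat u}\,d\widehat u.$$

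We claim that the circle can be shrunk to $\Gamma_n$. The function $u\underline G_n(z)-1$ is holomorphic outside $\Gamma_n$, including at infinity. Indeed, the only possible pole of $\underline G_n(z)$ there is a simple one at $u=0$, when $p<n$. This function is small on $\Gamma_n$, hence also outside, so $\widehat u$ has no finite pole there. The fraction in the integrand equals $zG_{\mu_n}(z)\underline G_n(z)$. It is regular at $z=0$, because almost surely only one of the two transforms has a pole there. This proves the claim.

By (3.2) and Cauchy's estimate, on $\Gamma_n$ we have
$$\widehat u=u-\frac{u^2\Delta(u)}n+O(n^{2\varepsilon-2}),\qquad\frac{d\widehat u}{du}=1+O(n^{\varepsilon-1}\log n).$$
In particular, $\widehat u(\Gamma_n)$ winds once around $K$. So $\nu_n(P)$ is given by the same integral with $M_{\nu_n}(\widehat u)$ in place of $M_{\mu_n}(z)$. Subtracting,
$$\widehat L(P)-\nu_n(P)=\frac1{2\pi i}\oint_{\Gamma_n}P(\widehat u)\,\frac{z_n(u)-z_n(\widehat u)}{c_n\widehat u^2}\,d\widehat u.$$
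The fraction equals $z_n'(u)\Delta(u)/p+O(n^{2\varepsilon-2})$. By (3.1), $P(\widehat u)-P(u)=O(n^{\varepsilon-1}\log n)\|P\|_{\overline D}$. Finally, $\Gamma_n\setminus\Gamma_n'$ has length $O(n^{-2})$. ∎

**Proposition 3.3.**

1. Uniformly over test functions, $\mathbb E\,\xi_n(f)^2=\mathcal D(f)+O(\|f\|_n^2)$.
2. If $\|f_n\|_n\to0$ and $\mathcal D(f_n)\to\sigma^2$, then $\xi_n(f_n)\to\mathcal N(0,\sigma^2)$ in law.

*Proof.* Assume $\|f\|_n\le1$ and write $\xi=\xi_n(f)$. Let $\psi$ be a $C^1$ function with $|\psi(0)|\le1$ and $|\psi'|\le1$. Below, $\psi$ and $\psi'$ are evaluated at $\xi$.

**Step 1: Integration by parts.** Put $X=\mathbb X/\sqrt n$. Fix $u\in\Gamma_n'$ and abbreviate $z=z_n(u)$ and $R=R_u$. We have $zR_{ii}-1=\sum_\alpha X_{i\alpha}(X^*R)_{\alpha i}$, and $X_{i\alpha}$ has variance $\sigma_i/n$. Therefore
$$\mathbb E[(zR_{ii}-1)\psi]=\sigma_i\mathbb E[\underline G_n(z)\,zR_{ii}\psi]+\frac{\sigma_i}n\mathbb E\big[(RWR)_{ii}\psi+(\nabla\xi\,X^*R)_{ii}\psi'\big],$$
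where the gradient with respect to $X$ is
$$\nabla\xi=-\frac1{\pi i}\int_{\Gamma_n'}f(v)\,\partial_vR_v\,X\,dv.$$
Substitute $\underline G_n(z)=1/u+\Delta/n$, multiply by $u/(u-\sigma_i)$ and sum over $i$. This gives
$$z\,\mathbb E[\Delta\psi]=\frac1n\sum_i\frac{\sigma_iu}{u-\sigma_i}\,\mathbb E\big[\Delta\,zR_{ii}\psi+(RWR)_{ii}\psi+(\nabla\xi\,X^*R)_{ii}\psi'\big].\tag{3.3}$$

**Step 2: Replacing the resolvents.** All terms are bounded by powers of $n$, so the complement of $\mathcal E_n$ is negligible. We have
$$R_vWR_u=\frac{z_n(u)R_u-z_n(v)R_v}{z_n(v)-z_n(u)},$$
and $|\Lambda_n|\ge1/(C\log n)$ on $B_n\times B_n$. So (3.2) and Cauchy's estimates give, for $u,v\in\Gamma_n$,
$$(R_vWR_u)_{ii}=\frac{\sigma_i}{(u-\sigma_i)(v-\sigma_i)\Lambda_n(u,v)}+O(n^{-1/5}).$$
The same holds after one differentiation in $v$. We also have the exact identities
$$z-\frac1n\sum_i\frac{\sigma_iu^2}{(u-\sigma_i)^2}=uz_n'(u),\qquad\frac1n\sum_i\frac{\sigma_i^2}{(u-\sigma_i)^2(v-\sigma_i)}=\partial_u\Lambda_n(u,v).$$
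On $\mathcal E_n$, both $\Delta$ and $\psi$ are $O(n^{1/20})$. Dividing (3.3) by $u$ thus yields
$$z_n'(u)\mathbb E[\Delta\psi]=\Xi_n(u,u)\,\mathbb E\psi-\frac{\mathbb E\psi'}{\pi i}\oint_{\Gamma_n}f(v)\,\partial_v\Xi_n(u,v)\,dv+o(1).$$
Integrating against $f(u)\,du/(2\pi i)$, we obtain
$$\mathbb E[\xi\psi]=b_n\,\mathbb E\psi+C_n\,\mathbb E\psi'+o(1),\tag{3.4}$$
where
$$b_n=\frac1{2\pi i}\oint_{\Gamma_n}f(u)\Xi_n(u,u)\,du,\qquad C_n=-\frac1{\pi i}\oint_{\Gamma_n}f\,dI_n,$$
$$I_n(v)=\frac1{2\pi i}\oint_{\Gamma_n}f(u)\Xi_n(u,v)\,du.$$

**Step 3: Moving the contours.** Replacing $\Xi_n$ by $\Xi$ changes $b_n$ by $o(\|f\|_n)$ and $C_n$ by $o(\|f\|_n^2)$. Let $I$ denote $I_n$ after this replacement.

The function $\Xi(u,u)=z''(u)/(2z'(u))$ has finitely many poles in $A_n$, all simple. Moving the contour to $\{V=1+r\}$ gives $b_n=O(\|f\|_n)$.

In $C_n$, first move $v$ to $\partial D$. This crosses no zero of $\Lambda$. Then move $u$ to $\{V=1+r\}$. By Lemma A.1(3), the only pole crossed is $u=\bar v$, with residue $\overline{f(v)}$. Hence $I=\bar f+I_0$ on $\partial D$, where $I_0'=O(\|f\|_n)$. It follows that
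$$C_n=\mathcal D(f)+O(\|f\|_n^2).$$

**Step 4: Conclusion.** Taking $\psi=1$ and then $\psi(x)=x$ in (3.4) proves (1) when $\|f\|_n=1$. The general case follows by homogeneity.

In (2), the sequence $\xi_n(f_n)$ is bounded in $L^2$. By (3.4), each limit point $Y$ satisfies $\mathbb E[Ye^{itY}]=it\sigma^2\,\mathbb Ee^{itY}$ for all $t$. This characterizes $\mathcal N(0,\sigma^2)$. ∎

## 4. Breakdown of the Cholesky factorization

### 4.1. Proof of Theorem 2.1

We use three classical facts, valid under the hypotheses of part (1). For polynomials of degree at most $k$:

- $\|P\|_K\le e^{o(k)}\|P\|_{L^2(\nu)}$, by the Erdős–Turán criterion [ST, Chapters 3–4].
- $|P|\le\|P\|_Ke^{kg}$, by the Bernstein–Walsh inequality.
- The Fekete polynomials $F_k$ of $K$ satisfy $\frac1k\log(|F_k|/\|F_k\|_K)\to g$ off $K$ [Ra, §5.5].

**Step 1: Positivity below the threshold.** By the first fact and Markov's inequality, $P^2$ is Lipschitz on $K$ with constant $e^{o(k)}\nu(P^2)$. For $k=O(\log n)$, this gives
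$$\nu_n(P^2)=\big(1+O(n^{-\delta/2})\big)\nu(P^2).\tag{4.1}$$
Let $2k\gamma\le(1-2\varepsilon)\log n$. Then $\|P^2\|_{\overline D}\le n^{1-2\varepsilon+o(1)}\nu(P^2)$. On $\mathcal E_n$ we also have $|\xi_n(P^2)|\le Cn^\varepsilon\|P^2\|_{\overline D}$. By Lemma 3.2,
$$\widehat L(P^2)=(1+o(1))\,\nu(P^2)\quad\text{uniformly over }\deg P\le k.\tag{4.2}$$
Thus $N_n>k$.

**Step 2: Many independent squares.** Fix a nonconstant real polynomial $\Pi$. Put $\varrho=\|\Pi\|_{\overline D}$ and $F=\Pi/\varrho$.

At a point of $\partial D$ where $|F|=1$, the tangential derivative of $|F|$ vanishes, and $F'\neq0$ by Hopf's lemma. So $|F|\ge1-C/a$ on a nearby part of $D$ of dimensions $a^{-1}\times a^{-1/2}$. For large $a$, this gives
$$\mathcal D(F^a)\ge\sqrt a/C.$$

For $a\ne b$, the identity $\oint d(\bar F^bF^a)=0$ gives
$$\oint_{\partial D}\bar F^b\,d(F^a)=-\frac{2ab}{a-b}\oint_{\partial D}\bar F^bF^a\,d\log|F|.$$
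Since $|F|^2$ is real analytic on $\partial D$, it has finitely many arcs of monotonicity. The last integral is therefore $O(1/(a+b))$. Hence $\mathcal D(F^a,F^b)=O(1)$ when $a$, $b$ and $|a-b|$ are comparable.

Take even exponents $a_1<\dots<a_L$ that tend to infinity, are $O(\log n)$, and are comparable to their differences. By Proposition 3.3 and the Cramér–Wold device, the variables $\xi_n(F^{a_l})/\mathcal D(F^{a_l})^{1/2}$ converge to independent standard Gaussians. With probability $1-2^{-L}-o(1)$, one of these exponents $a$ therefore satisfies $\xi_n(F^a)\le-2$. By Lemma 3.2, it then satisfies
$$\widehat L(\Pi^a)\le\|\Pi\|_K^a-\varrho^a/p.\tag{4.3}$$

**Step 3: Choice of $\Pi$.** For (1), choose a normalized Fekete polynomial with $\|\Pi\|_K=1$ and $\log\varrho\ge(\gamma-\varepsilon)\deg\Pi$. Spread the $a_l$ evenly so that $n^{1+\varepsilon}\le\varrho^{a_l}\le n^{1+2\varepsilon}$. The right side of (4.3) is negative and $\Pi^a$ is a square, so
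$$N_n\le\frac{(1+2\varepsilon)\log n}{2(\gamma-\varepsilon)}.$$
Let $L\to\infty$ and $\varepsilon\to0$.

For (2), let $\Pi$ vanish on $K$ and take $a_l=la_1$. Then $N_n\le La_1\deg\Pi$ with probability at least $1-2^{-L}-o(1)$. Since $a_1$ may tend to infinity arbitrarily slowly, $(N_n)$ is tight. ∎

### 4.2. Proof of Theorems 2.3 and 2.4

Call a deterministic integer sequence $k=k(n)$ *critical* if $2k=\tau+O(\log\log n)$. Put
$$h=(2\kappa\tau)^{-1/2},\qquad\omega=1/\Phi,\qquad\omega_*=\omega(u_*).$$
Let $s=1-\omega/\omega_*$ if $u_*$ is real, and $s=(1-\omega/\omega_*)(1-\omega/\bar\omega_*)$ otherwise.

Fix $\gamma'\in(0,\gamma_0)$ smaller than the minimum of $g$ on $\{V\le1+r\}$. Let $\mathcal B$ be the space of bounded holomorphic functions on $\{g>\gamma'\}\cup\{\infty\}$ that are real on the real axis, with the supremum norm. For $F\in\mathcal B$, set
$$\mathcal Z_k(F)=\Big(\frac{\pi\kappa}\tau\Big)^{1/4}\xi_n\big(e^{-2k\gamma}\Phi^{2k}F\big).$$

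**Lemma 4.1.** Let $k$ be critical.

1. For every $j\ge0$, we have $\sup_{\|F\|_{\mathcal B}\le1}|\mathcal Z_k(s^jF)|=O_{\mathbb P}(h^j)$.
2. If $u_*\notin\mathbb R$, then $\mathcal Z_k(F)\to\mathcal N(0,2|F(u_*)|^2)$ in law for each $F\in\mathcal B$.
3. If $u_*\in\mathbb R$, then $(h^{-j}\mathcal Z_k(s^j))_{j\ge0}\to(Z_j)_{j\ge0}$ in finite-dimensional distributions. Changing the critical sequence changes each coordinate by $o_{\mathbb P}(1)$.

*Proof.* By Assumption 2.2, $g\le\gamma-|s|^2/C+C/\log n$ on $A_n$. Thus $f_j=e^{-2k\gamma}\Phi^{2k}s^j$ satisfies $\|f_j\|_n=O(h^j)$. We have
$$\mathcal D(f_jF,f_lF)=\frac1{\pi i}\oint_{\partial D}e^{4k(g-\gamma)}\,\overline{s^jF}\,\Big(2k\,s^lF\,\frac{d\Phi}\Phi+d(s^lF)\Big).\tag{4.4}$$
Bounding this integral and applying Proposition 3.3(1), we get
$$\mathbb E\,\mathcal Z_k(s^jF)^2\le Ch^{2j}(\|F\|_n+\|F'\|_n)^2.$$
An element of the unit ball of $\mathcal B$ is a series $\sum_iF_i(e^{\gamma'}\omega)^i$ with $|F_i|\le1$. On $A_n$, the functions $(e^{\gamma'}\omega)^i$ and their derivatives decay geometrically in $i$. Summing the corresponding $L^2$ bounds proves (1).

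Now apply Laplace's method to (4.4), with $\theta=hx$ near $u_*$. There $e^{4k(g-\gamma)}\to e^{-x^2/2}$ and $d\Phi/\Phi\sim ih\,dx$. The term $d(s^lF)$ contributes only $O(h^{j+l})$. Note also that
$$\frac{2kh\sqrt{2\pi}}\pi\sim\sqrt{\frac\tau{\pi\kappa}}.$$
In the non-real case with $j=l=0$, each of the two maxima contributes $|F(u_*)|^2$ times this quantity. In the real case $s\sim ihx$, so
$$h^{-j-l}\sqrt{\frac{\pi\kappa}\tau}\;\mathcal D(f_j,f_l)\longrightarrow\int(-ix)^j(ix)^l\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx=\mathbb E[Z_jZ_l].$$
The normalized test functions have norm $O(\tau^{-1/4})$. Proposition 3.3(2) therefore gives both limits in law.

Finally, for two critical sequences $k$ and $k'$, the cross term carries the extra phase $e^{2i(k-k')hx}$, which tends to $1$. It has the same limit as the diagonal terms, and Proposition 3.3(1) gives the last claim. ∎

**Step 1: The quadratic form.** For $x\in\mathbb R^{k+1}\subset\ell^2$, put
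$$P_x=\sum_{i=0}^kx_iQ_{k-i},\qquad\phi_x=P_x/\Phi^k,\qquad q_k(x)=\widehat L(P_x^2).$$
The form $q_k$ is positive definite exactly when $k<N_n$. By Szegő's theorem and dominated convergence, the maps $x\mapsto\phi_x$ converge in operator norm, from $\ell^2$ to $\mathcal B$, to
$$\phi_x^\infty=\Theta\sum_{i\ge0}x_i\omega^i.$$
For critical $k$ we thus have $\|P_x^2\|_{\overline D}\le n^{1+o(1)}|x|^2$. Lemma 3.2 and (4.1) give, on $\mathcal E_n$,
$$q_k(x)=(1+o(1))|x|^2+\epsilon_k\mathcal Z_k(\phi_x^2),\qquad\epsilon_k=\frac{e^{2k\gamma}}p\Big(\frac\tau{\pi\kappa}\Big)^{1/4}.\tag{4.5}$$

**Step 2: The non-real case.** Each $F\in\mathcal B$ is the sum of a real affine function of $\omega$ and of $sF_1$, where $\|F_1\|_{\mathcal B}\le C\|F\|_{\mathcal B}$. By Lemma 4.1, uniformly in $F$,
$$\mathcal Z_k(F)=\Re\big(Y_kF(u_*)\big)+O_{\mathbb P}(h)\|F\|_{\mathcal B},$$
where $Y_k$ converges in law to a nondegenerate complex Gaussian.

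Since $\omega_*\notin\mathbb R$, the real-linear map $x\mapsto\phi_x^\infty(u_*)$ is onto $\mathbb C$. If $\epsilon_k$ is bounded, it follows that
$$1-C\epsilon_k|Y_k|+o_{\mathbb P}(1)\le\min_{|x|=1}q_k(x)\le1-\epsilon_k|Y_k|/C+o_{\mathbb P}(1).$$
Take $k=\lfloor(\log n-\frac14\log\log n)/(2\gamma)\rfloor+i$, for which $\epsilon_k\asymp e^{2\gamma i}$. Letting $i\to\pm\infty$ after $n\to\infty$ proves Theorem 2.3(1).

**Step 3: Separating the scales.** From now on $u_*$ is real. Put $Z_l^{(n)}=h^{-l}\mathcal Z_{\lfloor\tau/2\rfloor}(s^l)$, and build $H_j^{(n)}$, $d_j^{(n)}$ and $J_n$ from this sequence as in Section 2.1. By Lemmas 4.1 and B.1, these objects converge jointly in law to those built from $Z$.

Fix integers $j\ge0$ and $i$, and let $k=\lfloor k_n(j,1)\rfloor+i$. This sequence is critical, and $\lambda=\epsilon_kh^{2j}$ stays in a compact subset of $(0,\infty)$. We work on the event $\{J_n=j\}$.

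Outside an event of arbitrarily small probability, the finitely many bounds that we need from Lemma 4.1 hold with fixed constants, and $d_0^{(n)},\dots,d_j^{(n)}$ stay away from $0$. We may therefore argue deterministically along a sequence of such outcomes. After extraction, $\lambda$ and $Z_0^{(n)},\dots,Z_{2j}^{(n)}$ converge. We drop the superscript $(n)$ until the end of Step 4.

Expand $\phi_x$ at $u_*$:
$$\phi_x=\sum_{a=0}^j\ell_a(x)s^a+s^{j+1}F_x,\qquad\|F_x\|_{\mathcal B}\le C|x|.$$
Set $y_a=h^{a-j}\ell_a(x)$. By Lemma 4.1,
$$h^{-2j}\mathcal Z_k(\phi_x^2)=\sum_{a,b\le j}Z_{a+b}\,y_ay_b+o(|y|^2+|x|^2).$$
We complete the square. Let $v=H_j^{-1}(Z_j,\dots,Z_{2j-1})^{\mathsf T}$ and $\eta=(y_a+v_ay_j)_{a<j}$. Since $y_j=\ell_j(x)=O(|x|)$, equation (4.5) becomes
$$q_k(x)=|x|^2+\lambda d_j\,\ell_j(x)^2+\lambda\langle H_j\eta,\eta\rangle+o(|x|^2+|\eta|^2).\tag{4.6}$$
Here $H_j$ is positive definite and $d_j<0$.

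The functionals $\ell_a$ converge in norm to the Taylor coefficients $\ell_a^\infty$ of $\phi_x^\infty$. These limits and the coordinate $x_0$ are linearly independent. Let $E_j=\bigcap_{a<j}\ker\ell_a^\infty$. We record two consequences.

- **(a)** If $x$ is bounded and $q_k(x)$ is bounded above, then $\eta$ is bounded. Hence $\ell_a(x)=O(h)$ for $a<j$, and $\operatorname{dist}(x,E_j)\to0$.
- **(b)** Every $x\in E_j$ is a limit of vectors of $\mathbb R^{k+1}$ with $\eta=0$ and the same coordinate $x_0$. Indeed, $\eta=0$ means $\ell_a+h^{j-a}v_a\ell_j=0$ for $a<j$, and these functionals converge to the $\ell_a^\infty$.

By (4.6), (a) and (b), the minimum of $q_k$ on the unit sphere converges to the minimum, on the unit sphere of $E_j$, of
$$q_\infty(x)=|x|^2-\lambda|d_j|\,\ell_j^\infty(x)^2.$$

**Step 4: Solving the limit problem.** Identify $x$ with the function $\sum_ix_i\omega^i$ in the Hardy space $H^2$ of the unit disc. Let $B(\omega)=(\omega-\omega_*)/(1-\omega_*\omega)$. The elements of $E_j$ are the products $x=B^jf$ with $f\in H^2$, and $|x|=\|f\|$.

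Since $|\omega_*|=e^{-\gamma}$, we have $|dB/ds|=1/(2\sinh\gamma)$ at $s=0$. Therefore
$$\ell_j^\infty(x)^2=\Theta(u_*)^2(2\sinh\gamma)^{-2j}f(\omega_*)^2.$$
Comparing with the definitions of $\epsilon_k$, $h$ and $k_n$, we find
$$q_\infty(x)=\|f\|^2-\vartheta\,(1-\omega_*^2)f(\omega_*)^2,\qquad\vartheta=\lim e^{2\gamma(k-k_n(j,d_j))}.\tag{4.7}$$
Evaluation at $\omega_*$ has squared norm $1/(1-\omega_*^2)$ on $H^2$. So the minimum of $q_\infty$ on the unit sphere is $1-\vartheta$.

**Step 5: The law of $N_n$.** Write $k_n^*=k_n(J_n,d^{(n)}_{J_n})$. We have shown that, for fixed $j$ and $i$, on the event $\{J_n=j\}$,
$$\min_{|x|=1}q_k(x)=1-e^{2\gamma(k-k_n^*)}+o_{\mathbb P}(1).$$
Both $J_n$ and $k_n^*-k_n(J_n,1)$ are tight. So finitely many pairs $(j,i)$ cover the two integers adjacent to $k_n^*$, up to an event of arbitrarily small probability. Since $d_J$ has no atoms, the distance from $k_n^*$ to $\mathbb Z$ is bounded below in probability. Hence
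$$\mathbb P\big(N_n=\lceil k_n^*\rceil\big)\to1.\tag{4.8}$$
For each $j$, the function $t\mapsto\mathbb P(J_n=j,\ d_j^{(n)}\le t)$ converges uniformly, because its limit is continuous. Together with tightness, this turns (4.8) into the total variation statement of Theorem 2.3(2).

**Step 6: Positions of the ghosts.** Return to the setting of Step 3, on the event $\{J_n=j,\ N_n-1=k\}$. By Step 5 we may assume $0<\vartheta<1$. Then $q_k(x)\ge|x|^2/C$.

The atoms of $\widehat\nu_n$ are the zeros of the orthogonal polynomial of degree $k$ for $\widehat L$. This polynomial is $P_x$, where $x$ minimizes $q_k$ subject to $x_0=1$. By (b), the minimum is asymptotically at most that of $q_\infty$ on $E_j\cap\{x_0=1\}$. Now use (a), (4.6) and the coercivity of $q_\infty$. They show that $\eta\to0$ and that $x$ converges to the minimizer $x^\infty=B^jf$ of the limit problem.

The constraint fixes $f(0)\ne0$. By (4.7), the Lagrange equation reads
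$$f(\omega)=\text{const}+\vartheta f(\omega_*)\frac{1-\omega_*^2}{1-\omega_*\omega}.$$
Evaluating at $\omega_*$ determines the constant, and we get
$$f(\omega)=f(\omega_*)\Big(1-\vartheta+\vartheta\,\frac{1-\omega_*^2}{1-\omega_*\omega}\Big).$$
The bracket has positive real part in the disc, so $f$ has no zeros. Since $\phi_x\to\Theta B^jf$, Hurwitz's theorem shows that $P_x$ has exactly $j$ zeros in $\{g>\gamma_0\}$, all tending to $u_*$. Thus $\mathbb P(\widehat J_n=J_n)\to1$. With (4.8), this gives the expansion of $N_n$ in Theorem 2.4.

Next, $\eta\to0$ implies that, locally uniformly in $\zeta$,
$$h^{-j}\phi_x\big|_{s=h\zeta}\longrightarrow\ell_j^\infty(x^\infty)\Big(\zeta^j-\sum_{a<j}v_a\zeta^a\Big).$$
The prefactor is nonzero. By the definition of $v$, the bracket is the monic orthogonal polynomial of degree $j$ for the moments $(Z_l)$. Since $s\sim g'(u_*)(u-u_*)$, a second use of Hurwitz's theorem gives the limit of the $\widehat\zeta_i$.

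**Step 7: Masses of the ghosts.** The weights of a Gauss rule are given by Christoffel's formula
$$\widehat w_i=\min\{\widehat L(P^2)\ :\ \deg P<k,\ P(\widehat x_i)=1\}.$$
By Step 6 and (4.5), we have $|x|^2/C\le q_k(x)\le(\log n)^C|x|^2$. Up to a power of $\log n$, the mass $\widehat w_i$ therefore equals
$$\Big(\sum_{l<k}Q_l(\widehat x_i)^2\Big)^{-1}\asymp e^{-2kg(\widehat x_i)}.$$
Finally,
$$2kg(\widehat x_i)=\log n+\tau h\big(\widehat\zeta_i+o(1)\big)+O(\log\log n),$$
and $\tau h=\sqrt{\tau/(2\kappa)}$. This completes the proof of Theorem 2.4. ∎

**Remark 4.2** (Early stopping). Take $k=\lfloor\alpha N_n\rfloor$ nodes, with $0<\alpha<1$. By Theorem 2.1 and (4.2), $q_k(x)=(1+o_{\mathbb P}(1))|x|^2$. The minimizer in Step 6 then tends to $(1,0,0,\dots)$, so $\phi_x\to\Theta$. With probability tending to one, there are no ghosts.

### 4.3. Proof of Corollary 2.5

We may assume that $f$ is real on the real axis. Put $k=N_n-1$, and let $P$ be the Chebyshev series of $f$ on $K$ truncated at degree $2k-1$. For some $\beta\in(0,\gamma)$,
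$$|f-P|\le Ce^{-2k(\gamma+3\beta-g)}\quad\text{on }\{g\le\gamma+2\beta\}.$$
Since $2k\sim\tau$, this is $o(1/n)$ on $\{g\le\beta\}$ and at most a negative power of $n$ on $\{g\le\gamma+\beta\}$.

Take $\gamma_0=\beta$. The ghosts have mass $n^{-1+o_{\mathbb P}(1)}$, so $(\widehat\nu_n-\nu_n)(f-P)=o_{\mathbb P}(1/n)$. The Gauss rule is exact on $P$. Lemma 3.2, with $\varepsilon$ small, then gives
$$p\,(\widehat\nu_n-\nu_n)(P)=\xi_n(P)+o_{\mathbb P}(1)=\xi_n(f)+o_{\mathbb P}(1).$$
This is $O_{\mathbb P}(1)$ by Proposition 3.3(1).

For the second claim, let $f\ge0$ be a smooth bump that equals $1$ near $u_*$ and vanishes on $K$. Then $\nu_n(f)=0$. The event $\{J=1,\ \zeta_1=Z_1/Z_0<0\}$ has positive probability. By Theorem 2.4, $n\widehat\nu_n(f)$ is therefore not tight. ∎

## Appendix A. Generalities on the domain $D$

**Lemma A.1.**

1. The boundary $\partial D=\{V=1\}$ is a finite union of disjoint analytic Jordan curves, on which $\nabla V\ne0$. Its exterior is $\{V<1\}$, and $0\notin\partial D$.
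2. Off $K$, we have $\Im z(u)=(1-V(u))\Im u$ and $|\Lambda(u,v)|\ge1-\sqrt{V(u)V(v)}$. The same holds with subscripts $n$.
3. For small $r>0$, the set $\{V\le1+r\}$ is closed and disjoint from $K$. For $v\in\partial D$, the only zero of $\Lambda(\cdot,v)$ in this set is $\bar v$, and it is simple. The zeros of $z'$ in this set are the real points of $\partial D$.
4. For large $n$, we have $V_n>1$ on a fixed neighborhood of $K$. Outside it, $z_n-z$, $V_n-V$, $\Lambda_n-\Lambda$ and their derivatives are $O(n^{-\delta})$. In particular, $\partial D_n$ converges smoothly to $\partial D$ at this rate.

*Proof.* (1) The function $V$ is lower semicontinuous, real analytic off $K$, and strictly decreasing in $|\Im u|$. Its vertical derivative is nonzero off the real axis. On $\mathbb R\setminus K$ it equals $1-z'$ and is strictly convex. So every point with $V=1$ belongs to $\partial D$, and it is a regular point by Assumption 1.3. Lastly, $V(0)=c\ne1$.

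(2) The first identity says that $\Lambda(u,\bar u)=1-V(u)$. The second claim is the Cauchy–Schwarz inequality.

(3) By semicontinuity, $\min_KV>1$. Suppose that $V(u),V(v)\le1$ and $\Lambda(u,v)=0$. The equality case of Cauchy–Schwarz forces $u=\bar v\in\partial D$. In particular, $z'(u)=\Lambda(u,u)$ vanishes on $\{V\le1\}$ only at the real points of $\partial D$.

For $v\in\partial D$, the derivative $\partial_u\Lambda(\bar v,v)$ equals $z'(\bar v)/(\bar v-v)$ if $v\notin\mathbb R$, and $z''(v)/2$ otherwise. It never vanishes. By compactness of $\partial D$, no other zeros appear when $r$ is small.

(4) Replace $|u-t|^2$ by $|u-t|^2+\alpha$ in the definition of $V$. For small $\alpha>0$, compactness shows that the result still exceeds $1$ near $K$. The same regularization of $V_n$ converges uniformly and is a lower bound for $V_n$. Away from $K$ all the kernels are Lipschitz in $t$, so Assumption 1.1 gives the rate. ∎

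## Appendix B. Gaussian derivatives as moments

**Lemma B.1.** Almost surely, all the $\det H_j$ are nonzero and $J<\infty$. Each $d_j$ has an atomless law. Moreover $\mathbb P(J=0)=\frac12$, and $\mathbb P(J=j)>0$ for every $j$.

*Proof.* The variance of $\sum_la_lZ_l$ is $\mathbb E|\sum_la_l(i\mathcal N)^l|^2$, where $\mathcal N$ is a standard Gaussian. So every vector $(Z_0,\dots,Z_l)$ is nondegenerate. The pivot $d_j$ equals $Z_{2j}$ minus a function of $Z_0,\dots,Z_{2j-1}$. Given these variables, it is a nondegenerate Gaussian. Since $d_0=Z_0$, this proves everything except the finiteness of $J$.

Realize the process as the entire function
$$Z(t)=e^{-t^2/2}\sum_{l\ge0}\mathcal N_l\frac{t^l}{\sqrt{l!}},$$
with independent standard Gaussians $\mathcal N_l$. If $J=\infty$, then all the $Z_{2l}$ are positive, so $Z(t)+Z(-t)>0$ for every real $t$. The values of this sum at $t=T,2T,\dots,LT$ become independent centered Gaussians as $T\to\infty$. Hence $\mathbb P(J=\infty)\le2^{-L}$ for every $L$. ∎
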